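# A Direct Proof of Semantic Agreement for Finite-Choice Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-choice logic program has two meanings. Its solutions are the saturated sets of facts that can be built in finitely many nondeterministic steps. Its fixed-point interpretation is the least fixed point of an operator on sets of constraint databases. Martens, Simmons and Arntzenius proved that the solutions are exactly the positive, finite members of this fixed point. Their proof passes through a complete lattice, an abstract search algorithm, and the finite iterates of the operator.

We give a self-contained proof that uses none of these. It takes one meet of models, makes one induction on steps, and writes down one explicit model. Similar reasoning confirms their conjecture that the search algorithm can return exactly the finite members of the least fixed point, positive or not.

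## 1 Introduction

Configuration and content-generation problems usually have many acceptable answers. Finite-choice logic programming, introduced by Martens, Simmons and Arntzenius [2025], describes these answers with rules that assign values to attributes. Consider configuring a user interface:

$$
\begin{aligned}
\mathit{theme}\ \text{is?}\ \mathsf{light} &\leftarrow && (1)\\
\mathit{icons}\ \text{is}\ \{\mathsf{white}\} &\leftarrow \mathit{theme}\ \text{is}\ \mathsf{dark} && (2)\\
\mathit{theme}\ \text{is}\ \{\mathsf{dark}\} &\leftarrow \mathit{icons}\ \text{is}\ \mathsf{white} && (3)
\end{aligned}
$$

Rule 1 is *open*: it demands that there be some theme, and it offers the light one. Rules 2 and 3 are *closed*: when the premise holds, they demand a listed value. The set $\{\mathit{theme}\ \text{is}\ \mathsf{light}\}$ obeys all three rules, and so does

$$D_0=\{\mathit{theme}\ \text{is}\ \mathsf{dark},\ \mathit{icons}\ \text{is}\ \mathsf{white}\}.$$

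Only the first is an intended answer, because the facts of $D_0$ have no support except each other.

The language's two semantics reject $D_0$ for different reasons. The step semantics rejects it because it cannot be built from the empty set. The fixed-point semantics works with databases that may also hold negative information, such as "the theme is not light," and rejects $D_0$ because it lies outside a least fixed point.

The central theorem of Martens et al. [2025, Theorem 5.12] says that the two accounts agree. For every program, the solutions are exactly those members of the least fixed point that are finite and *positive*, meaning free of negative information.

### 1.1 The Original Proof and Its Detours

The original proof, which is the only one we know of, makes three detours.

First, it obtains the least fixed point from the Knaster–Tarski theorem. This requires showing that sets of pairwise-incompatible databases form a complete lattice and that two consequence operators are monotone (their Section 5.1 and Appendix B).

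Second, it places a solution in the fixed point by way of a third semantics. An analysis of dead ends converts a step sequence into a run of an abstract algorithm, which is then proved sound (their Appendices C.2 and C.3).

Third, for the converse, it shows that a finite member of the fixed point appears at a finite iterate of the operator. It then simulates each iteration by a sequence of steps (their Appendix C.4).

### 1.2 A Proof Based on Weakening Unreached Facts

We avoid all three detours. The options in a rule's head exclude one another, so the models below any common bound are closed under nonempty meets. This identifies the least fixed point directly as the set of minimal models. Exclusivity also shows that a solution is minimal.

For the converse, we derive as much of a given finite, positive model as we can. We then weaken each unreached fact from "$a$ has value $v$" to "$a$ has no value other than $v$." The result is still a model, so a minimal model has no unreached facts.

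Section 2 gives the definitions, and Section 3 proves the theorem without using any lemma of the original paper. The remaining results are not needed for that proof. Section 4 recovers and strengthens the correctness of the algorithm, which the original proof obtains along the way. Appendix A treats the separate simulation of finite, variable-free answer set programs.

## 2 Defining the Two Semantics

Both semantics are those of Martens et al. [2025], restated in terms of ground rules.

**Definition 2.1 (Programs).** Let $\mathbb T$ be the set of ground terms. An *attribute* $a$ is a predicate applied to ground terms, and a *fact* has the form $a\ \text{is}\ v$ with $v\in\mathbb T$. A *program* is a finite set of rules of the forms

$$p(\bar t)\ \text{is?}\ v\leftarrow F\quad\text{(open)},\qquad p(\bar t)\ \text{is}\ \{v_1,\dots,v_m\}\leftarrow F\quad\text{(closed, } m\ge1).$$

Here $F$ is a finite set of premises $q(\bar s)\ \text{is}\ w$. Terms in a rule may contain variables, provided that each variable of the head occurs in $F$.

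We fix a program $P$ throughout.

### 2.1 Fact-Set Semantics

**Definition 2.2 (Databases and active heads).** A *database* is a set of facts that gives each attribute at most one value. A ground head $H$ is *active* in a database $D$ if some rule has a ground instance $H\leftarrow F$ with $F\subseteq D$.

The head $a\ \text{is?}\ v$ *offers* the fact $a\ \text{is}\ v$. The head $a\ \text{is}\ \{v_1,\dots,v_m\}$ offers each fact $a\ \text{is}\ v_i$.

**Definition 2.3 (Steps and solutions).** Let $H$ be active in $D$. The *evolution* of $D$ by $H$ consists of all databases $D\cup\{f\}$ with $f$ offered by $H$, together with $D$ itself if $H$ is open. A database *steps* to itself and to each member of each of its evolutions.

A database $D$ is *reachable* if finitely many steps lead from $\varnothing$ to $D$. It is *saturated* if each of its evolutions equals $\{D\}$. A *solution* is a reachable, saturated database.

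### 2.2 Constraint Databases and Choice Sets

**Definition 2.4 (Constraint databases).** A *constraint* is $\mathsf{just}\ v$ with $v\in\mathbb T$, or $\mathsf{noneOf}\ X$ with $X$ any subset of $\mathbb T$. Each $\mathsf{just}\ v$ is maximal, and

$$\mathsf{noneOf}\ X\le\mathsf{noneOf}\ Y\iff X\subseteq Y,\qquad \mathsf{noneOf}\ X\le\mathsf{just}\ v\iff v\notin X.$$

A *constraint database* $\Delta$ assigns a constraint $\Delta[a]$ to each attribute. Constraint databases are ordered pointwise. The least one, $\bot$, is $\mathsf{noneOf}\ \varnothing$ everywhere, and we omit such entries when writing a constraint database down.

We call $\Delta$ *positive* if all its $\mathsf{noneOf}$ sets are empty. We call it *finite* if all these sets are finite and it differs from $\bot$ at finitely many attributes.

We identify a fact $a\ \text{is}\ v$ with $(a\mapsto\mathsf{just}\ v)$, and likewise identify databases with positive constraint databases. Write $\Delta^-$ for the database of all facts $f\le\Delta$. A database $D$ then lies below $\Delta$ exactly when $D\subseteq\Delta^-$.

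A head is *active* in $\Delta$ when it is active in $\Delta^-$. It is then active in everything above $\Delta$.

A set of constraint databases is *compatible* if it has an upper bound. Such a set has a join. At each attribute, the join is the entry $\mathsf{just}\ v$ if one occurs, and otherwise it is $\mathsf{noneOf}$ of the union of the excluded sets. Every nonempty set therefore has a meet, namely the join of its lower bounds.

**Definition 2.5 (Choice sets).** A *choice set* is a set of constraint databases in which any two compatible members are equal. We put $\mathcal C\le\mathcal C'$ when every member of $\mathcal C'$ lies above some member of $\mathcal C$.

In particular, comparable members of a choice set are equal, which makes this order antisymmetric.

### 2.3 Immediate Consequence

**Definition 2.6 (Options).** The *options* of a ground head are the facts it offers, together with $(a\mapsto\mathsf{noneOf}\ \{v\})$ if the head is $a\ \text{is?}\ v$. We say that $\Delta$ *fulfills* the head if one of its options lies below $\Delta$.

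**Lemma 2.7 (Exclusivity).** *At most one option of a head lies below any given constraint database.*

*Proof.* Of two distinct options, one has an entry $\mathsf{just}\ v$. The other has $\mathsf{noneOf}\ \{v\}$, or $\mathsf{just}\ w$ with $w\ne v$. Neither of these lies below $\mathsf{just}\ v$, which is maximal. ∎

**Definition 2.8 (Immediate consequence).** Select one option of each head active in $\Delta$. If $\Delta$ and the selected options form a compatible set, take their join. The set of all joins obtained in this way is $\tau_P(\Delta)$. For a choice set $\mathcal C$, put

$$\mathcal T_P(\mathcal C)=\bigcup_{\Delta\in\mathcal C}\tau_P(\Delta).$$

This is the original definition with the join of choice sets written out.

Both operators return choice sets. Compatible members of $\tau_P(\Delta)$ come from the same selection, by exclusivity. If $\Delta,\Gamma\in\mathcal C$ and a member of $\tau_P(\Delta)$ is compatible with a member of $\tau_P(\Gamma)$, then $\Delta$ and $\Gamma$ are compatible, and hence equal.

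## 3 Agreement of the Two Semantics

### 3.1 The Least Fixed Point

**Definition 3.1 (Models).** A *model* is a constraint database that fulfills every head active in it. A model is *minimal* if no other model lies below it.

This agrees with the original notion of model, because

$$\Delta\text{ is a model}\iff\Delta\in\tau_P(\Delta)\iff\tau_P(\Delta)=\{\Delta\}.\tag{4}$$

The first equivalence holds because a selection yields $\Delta$ exactly when all its options lie below $\Delta$. The second holds because $\tau_P(\Delta)$ is a choice set whose members lie above $\Delta$.

**Lemma 3.2 (Minimal models).** *The set of minimal models is the least fixed point of $\mathcal T_P$, written $\operatorname{lfp}\mathcal T_P$.*

*Proof.* By (4), a choice set of models is a fixed point. Conversely, let $\Delta\in\mathcal C=\mathcal T_P(\mathcal C)$. Then $\Delta\in\tau_P(\Gamma)$ for some $\Gamma\in\mathcal C$. Since $\Gamma\le\Delta$, we have $\Gamma=\Delta$, so $\Delta$ is a model by (4).

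Now let $U$ be any constraint database with a model below it, and let $K$ be the meet of all models below $U$. A head active in $K$ is active in each of these models, so each lies above one of its options. By exclusivity below $U$, it is always the same option, and this option therefore lies below $K$. Thus $K$ is a model, and it is the unique minimal model below $U$.

Uniqueness shows that compatible minimal models are equal. The minimal models therefore form a choice set, and hence a fixed point. Taking $U$ to be any member of any fixed point shows that this fixed point is the least. ∎

### 3.2 Solutions

To show that an unreachable model is not minimal, we need a smaller model. Deleting the unreached facts does not always produce one.

**Example 3.3.** For rules 1–3, the database $D_0$ is a model, but none of its proper subsets is. In particular, $\varnothing$ does not fulfill the head of rule 1. A smaller model appears if we weaken the two facts instead:

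$$\bigl(\mathit{theme}\mapsto\mathsf{noneOf}\,(\mathbb T\setminus\{\mathsf{dark}\}),\ \ \mathit{icons}\mapsto\mathsf{noneOf}\,(\mathbb T\setminus\{\mathsf{white}\})\bigr).$$

This still excludes the light theme, so it fulfills the head of rule 1. It contains no facts, so no other head is active.

**Theorem 3.4 (Agreement; Martens et al. 2025, Theorem 5.12).** *For every program $P$ and constraint database $D$, the following are equivalent:*

1. *$D$ is a solution of $P$.*
2. *$D\in\operatorname{lfp}\mathcal T_P$, and $D$ is positive and finite.*

*Proof.* Each step adds at most one fact, so under either condition $D$ is a finite database. By Lemma 3.2, we must show that such a $D$ is saturated and reachable exactly when it is a minimal model.

*$D$ is saturated if and only if it is a model.* Let $H$ be an active head with attribute $a$.

- If $H$ is closed, its evolution is $\{D\}$ exactly when $D$ gives $a$ one of the listed values. This says that $D$ fulfills $H$.
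- If $H$ is $a\ \text{is?}\ v$, its evolution is $\{D\}$ exactly when $D$ gives $a$ some value. This too says that $D$ fulfills $H$. The value $v$ lies above one option, any other value lies above the other, and $\mathsf{noneOf}\ \varnothing$ lies above neither.

We may therefore assume that $D$ is a model.

*If $D$ is reachable, it is minimal.* Let $E\le D$ be a model. We show by induction that each database in a step sequence from $\varnothing$ to $D$ lies below $E$. This holds for $\varnothing$.

Suppose it holds for $S$, and the next step adds a fact $f$ offered by a head $H$ active in $S$. Then $H$ is active in $E$, so it has an option $c\le E$. Both $c$ and $f$ lie below $D$, so exclusivity gives $f=c\le E$. This completes the induction, and hence $D=E$.

*If $D$ is minimal, it is reachable.* Since $D$ is finite, it has a maximal reachable subset $S$. Define

$$E[a]=\begin{cases}\mathsf{noneOf}\,(\mathbb T\setminus\{v\})&\text{if }(a\ \text{is}\ v)\in D\setminus S,\\ D[a]&\text{otherwise.}\end{cases}$$

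Then $E\le D$ and $E^-=S$. Any head active in $E$ is active in $S$ and in $D$, so it has an option $c\le D$. We check that $c\le E$.

- If $c$ is a fact, then $S$ steps to $S\cup\{c\}\subseteq D$. Maximality gives $c\in S$, so $c\le E$.
- Otherwise $c=(a\mapsto\mathsf{noneOf}\ \{w\})$. If $E[a]=D[a]$, there is nothing to check. If not, then $D[a]=\mathsf{just}\ v$ for some $v\ne w$, and $E[a]=\mathsf{noneOf}\,(\mathbb T\setminus\{v\})\ge\mathsf{noneOf}\ \{w\}$.

So $E$ is a model, and minimality gives $E=D$. Hence $D=E^-=S$ is reachable. ∎

The witness $E$ need not be finite or positive. This causes no difficulty, since minimality in Lemma 3.2 is taken among all models.

## 4 The Abstract Algorithm

For an attribute $a$, define $\tau_a(\Delta)$ in the same way as $\tau_P(\Delta)$, but using only the active heads with attribute $a$. The argument for (4) shows that $\tau_a(\Delta)\ne\{\Delta\}$ exactly when one of these heads is unfulfilled.

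The algorithm of Martens et al. [2025, Section 6.1] starts with $\Delta=\bot$ and repeats the following:

1. If $\tau_P(\Delta)=\{\Delta\}$, return $\Delta$. If $\tau_P(\Delta)=\varnothing$, fail.
2. Pick an attribute $a$ with $\tau_a(\Delta)\ne\{\Delta\}$.
3. Replace $\Delta$ by some member of $\tau_a(\Delta)$.

**Theorem 4.1 (Correctness).** *Everything the algorithm returns is a finite member of $\operatorname{lfp}\mathcal T_P$. Conversely, let $M$ be a finite member of $\operatorname{lfp}\mathcal T_P$. From any state below $M$, including $\bot$, suitable choices in step 3 make the algorithm return $M$, however attributes are picked in step 2.*

*Proof.* A finite constraint database has finitely many active heads, because $P$ is finite and the variables of each head occur in its premises. By induction, every state of a run from $\bot$ is finite.

Suppose such a run returns $M$. Then $M$ is a model by (4). Let $E\le M$ be a model. If a state lies below $E$, then each head active in it has an option below $E$. Any option selected for that head in step 3 lies below $M$, so by exclusivity it is the same option. The next state therefore lies below $E$ too. By induction $M=E$, so $M$ is minimal and Lemma 3.2 applies.

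Conversely, let $M$ be a finite minimal model and let $\Delta\le M$. Each head active in $\Delta$ has an option below $M$. Selecting these options shows that $\tau_P(\Delta)\ne\varnothing$. For any $a$, it also gives a member of $\tau_a(\Delta)$ below $M$, which we take in step 3.

Each iteration then fulfills a previously unfulfilled head that is active in $M$. Fulfilled heads stay fulfilled, and only finitely many heads are active in $M$. The run therefore returns a model below $M$, which must be $M$. ∎

The positive case gives Theorem 6.2 of Martens et al. The general case proves the conjecture in their Appendix C.1, which drops positivity, and the conjecture in their Section 6.2, that picking an attribute loses no answers. In particular, their deduce-then-choose rule for picking attributes leaves every finite minimal model attainable.

The theorem makes no claim about the order in which a backtracking search tries values. Such a search can still be trapped in an infinite branch.

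## 5 Related Work

The statements of Lemma 3.2 and Theorem 3.4 are due to Martens et al. [2025, Theorems 5.7, 5.9 and 5.12], as are the arguments that the two operators return choice sets. Our induction from reachability to minimality is the one they use for algorithmic runs in their Appendix C.3. We apply it directly to fact-set steps, and reuse it in Theorem 4.1. What we add is the direct construction of their fixed point and the weakened model $E$.

Deriving as much as possible inside a given model is a standard device. Marek, Niemelä and Truszczyński [2008] call it a canonical computation, and use it to show that minimal models of Horn programs with monotone constraint atoms are derivable. In their setting, the derived set is already a model. Here it need not be, because an open head can be fulfilled by a value it does not offer. Weakening repairs exactly this failure.

The set $D\setminus S$ plays the role of an unfounded set [Van Gelder et al. 1991]. Unfounded sets characterize stable models in the work of Saccà and Zaniolo [1990] and Leone et al. [1997]. De Vos and Vermeir [1999] study them for negation-free programs with exclusive choices in rule heads.

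The meet argument in Lemma 3.2 adapts the model-intersection property of Horn programs [van Emden and Kowalski 1976]. Its extension to mutually exclusive alternatives is familiar from the disjunctive theories of categorical logic [Johnstone 1979]. Seipel, Minker and Ruiz [1997] relate the minimal models of disjunctive programs to the least fixed point of an operator on sets of interpretations.

## 6 Conclusion

We have proved the agreement theorem directly from the definitions. The least fixed point is the set of minimal models, a database is a model exactly when it is saturated, and a finite, positive model is minimal exactly when it is reachable. The same reasoning shows that the abstract algorithm can return exactly the finite minimal models. Enumerating them fairly in a practical backtracking implementation remains a separate problem.

## A Simulating Answer Set Programming

Treating saturation and reachability separately also gives a short proof of Theorem 2.12 of Martens et al. [2025]. We use the unconditional translation mentioned in their Appendix A.2, extended with an open rule for every atom.

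Let $Q$ be a finite set of ground rules $p\leftarrow p_1,\dots,p_n,\neg q_1,\dots,\neg q_m$, and let $A$ be its set of atoms. For $X\subseteq A$, the *reduct* $Q^X$ keeps the rules with no $q_j$ in $X$ and drops their negated premises. The set $X$ is *stable* if it is the least set closed under $Q^X$ [Gelfond and Lifschitz 1988].

The translation $\langle Q\rangle$ contains $q\ \text{is?}\ \mathsf{ff}\leftarrow$ for each $q\in A$. For each rule of $Q$, it also contains

$$p\ \text{is}\ \{\mathsf{tt}\}\leftarrow p_1\ \text{is}\ \mathsf{tt},\dots,p_n\ \text{is}\ \mathsf{tt},\ q_1\ \text{is}\ \mathsf{ff},\dots,q_m\ \text{is}\ \mathsf{ff}.$$

Let $D_X$ be the database that assigns $\mathsf{tt}$ to the atoms of $X$ and $\mathsf{ff}$ to those of $A\setminus X$.

**Theorem A.1.** *For finite, ground $Q$, the solutions of $\langle Q\rangle$ are exactly the databases $D_X$ with $X$ stable.*

*Proof.* Every solution has the form $D_X$. Indeed, the heads offer only the values $\mathsf{tt}$ and $\mathsf{ff}$ for atoms of $A$, and the open rules force each atom to have a value. The database $D_X$ is saturated exactly when $X$ is closed under $Q^X$.

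It is reachable exactly when $X$ can be listed so that each atom follows from earlier ones by a rule of $Q^X$. In one direction, list the $\mathsf{tt}$ facts in the order they were added. In the other, add all the $\mathsf{ff}$ facts first and then follow the list.

Together, these two conditions say that $X$ is the least set closed under $Q^X$. ∎
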